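\documentclass{article}

\usepackage{amssymb,amsmath,amsthm,url}
\usepackage[a4paper, total={6in, 10in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\title{Minimum Length Coverage of an Unweighted Tree\\ from Arbitrary Starting Positions in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $k$ robots is placed at given vertices of a known tree with $n$ vertices. We look for walks of minimum total length, one per robot, that together visit every vertex. The robots may stop anywhere and need not rendezvous. For edges of unit length, Aldana-Galv\'an et al.\ gave an $O(k^2n)$ time algorithm for one starting vertex and an $O(k^4n)$ time algorithm for two, and they asked whether the problem is NP-hard when the number of starting vertices is unrestricted. We solve the unit length problem in optimal $O(n+k)$ time for any number of starting vertices. For arbitrary positive edge lengths, we compute the minimum length, and a description of size $O(n)$ of an optimal solution, with $O(n\log(2+\min\{n,k\}))$ operations.
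\end{abstract}
\medskip

\noindent\textbf{Keywords}: Tree Cover; Multi-Robot Coverage; Multi-Depot Routing; Dynamic Programming; Discrete Convexity.

\section{Introduction}

In inspection, surveillance and search missions, a team of robots has to pass through every part of a terrain. A common approach is to divide the terrain into cells and to let the robots move along a spanning tree of the cells. The energy used by the team is then measured by the total distance it travels. If the robots are kept at several bases, or remain wherever the previous mission left them, minimizing this distance is a routing problem with many depots.

We use the model of Aldana-Galv\'an et al.~\cite{aldana}. Let $T$ be a tree with $n$ vertices. Each vertex $v$ initially holds $r(v)\ge 0$ robots, and $k=\sum_v r(v)\ge 1$. We call $v$ a \emph{source} if $r(v)>0$. A \emph{strategy} gives each robot a walk that begins at its initial vertex and ends anywhere; the walk may consist of a single vertex. Robots do not obstruct one another, and they are not required to meet. A strategy is \emph{covering} if every vertex lies on one of its walks. Its \emph{length} is the sum of the lengths of its walks, with every traversal of an edge counted. We study two problems.

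\begin{itemize}
\item \textbf{Minimum Length Covering Problem (MLCP).} Given $T$ and $r$, with all edges of length one, find a shortest covering strategy.
\item \textbf{Weighted Minimum Length Covering Problem (WMLCP).} Do the same when the edges have given positive real lengths.
\end{itemize}

The MLCP was solved in~\cite{aldana} for one and for two sources. The main question left open there is whether it is NP-hard when the number of sources is part of the input. We show that it can be solved in $O(n+k)$ time for any number of sources (Theorem~\ref{thm:main}). This is best possible, since the output consists of $k$ walks that contain all $n$ vertices. The term $k$ is needed only for writing the walks: the minimum length and a compact description of the solution are found in $O(n)$ time. For the WMLCP, we find the minimum length and the compact description in $O(n\log(2+\min\{n,k\}))$ time (Theorem~\ref{thm:weighted}). Both algorithms are deterministic. Comparisons and arithmetic operations are counted at unit cost; for the MLCP they involve numbers of $O(\log(n+k))$ bits. Table~\ref{tab} compares these bounds with earlier ones.

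\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Edge lengths & Sources & Earlier bound & This paper\\
\hline
unit & one & $O(k^2n)$ \cite{aldana}, $O(n\log n)$ \cite{cdmr} & $O(n)$\\
unit & two & $O(k^4n)$ \cite{aldana} & $O(n)$\\
unit & any number & left open in \cite{aldana} & $O(n)$\\
positive & one & $O(n\log n)$ \cite{cdmr} & $O(n\log(2+\min\{n,k\}))$\\
positive & any number & none known to us & $O(n\log(2+\min\{n,k\}))$\\
\hline
\end{tabular}
\caption{Time to compute the minimum length of a covering strategy, for general $k$.}
\label{tab}
\end{table}

Our starting point is a dynamic program indexed by the number of robots that finish in a subtree. Evaluated directly, it takes $O(k^2n)$ time, and the usual speed-up for convex tables does not apply because its tables are not convex. We prove that they satisfy a weaker condition: the difference $f(i+2)-f(i)$ is non-decreasing in $i$. This lets us store each table as a sorted list of elementary blocks. Joining subtrees merges their lists, and climbing an edge shifts a list and rebuilds only a constant number of its blocks. For unit lengths, the work of finding those blocks can be charged to the length of the optimal strategy, which is less than $2n$.

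Section~2 reviews earlier work. Section~3 develops the algorithm and proves the linear bound for the MLCP. Section~4 treats the WMLCP, and Section~5 lists some remaining questions.

\section{Related work}

The closest work is~\cite{aldana}. Besides the two algorithms mentioned above, it gives NP-hardness results for minimizing the cover time and for a variant with periodic rendezvous; we do not consider those problems. It also shows that an optimal strategy consists of paths and of edges traversed twice. Our Lemma~\ref{lem:plan} is a flow version of that observation.

The case of a single source has been studied on weighted trees. Czyzowicz, Diks, Moussi and Rytter~\cite{cdmr} solve it in $O(n\log n)$ time, and in $O(n)$ time when there are at least as many robots as leaves. Osula~\cite{osula} gives an $O(n)$ time algorithm when any number of robots may be used at a fixed price each. Our weighted bound does not improve these linear time results, in which the supply of robots is not a constraint.

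For arbitrary starting positions, Czyzowicz et al.~\cite{sharing} study a different problem: to decide whether robots that can hand energy to one another are able to explore all the \emph{edges} of a tree. Their algorithm takes $O(n+\ell k^2)$ time on a tree with $\ell$ leaves. Its tables are indexed by the net number of robots leaving a subtree, and we use the same indexing. In our problem an edge may be left unused, so we must also make sure that each resulting part of the tree has a robot. On general graphs the problem contains the Hamiltonian path problem; see~\cite{dahlmeier} for recent approximation algorithms for related multi-depot problems.

We also draw on some standard techniques. Convex tables can be stored as sorted lists of slopes and combined by merging the lists, a device often called the slope trick. Our blocks extend it to a class of non-convex tables. The rule for evaluating them (Lemma~\ref{lem:eval}) is a form of the folklore fact that a knapsack problem with items of size one and two is solved by a greedy choice followed by one correction. Convolution of nearly convex tables has been studied by Bringmann and Cassis~\cite{bringmann}, but their algorithm reads both tables in full, which we cannot afford. Finally, we use the long-path decomposition of a tree (see, e.g.,~\cite{bender}) and fast merging of balanced search trees~\cite{brown,blelloch}.

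\section{Minimum Length Covering Problem (MLCP)}

Everything before Section~\ref{sec:linear} holds for arbitrary positive edge lengths. We write $\N=\{0,1,\dots\}$ and $x^+=\max\{x,0\}$. The symbol $[P]$ equals $1$ if $P$ is true and $0$ otherwise, and the minimum of an empty set is $\infty$.

We begin by replacing strategies with simpler objects. Root $T$ at a source $\rho$. Let $T_v$ be the subtree rooted at $v$, and let $k_v$ be the number of robots that start in it. For $v\ne\rho$, let $e_v$ be the edge from $v$ to its parent, and let $w_v$ be its length.

Given $z\colon V(T_v)\to\N$ and a vertex $u$ of $T_v$, let $z(T_u)$ be the sum of $z$ over $T_u$, and put $j_u=z(T_u)-k_u$. We think of $z(u)$ as the number of robots that finish at $u$, so that $j_u$ is the net number of robots entering $T_u$. A \emph{plan} for $T_v$ is a pair $(z,U)$, with $U\subseteq E(T_v)$, such that
\begin{itemize}
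\item[(a)] $e_u\in U$ whenever $u\ne v$ and $j_u\ne 0$; and
\item[(b)] every component of the forest $(V(T_v),U)$ that does not contain $v$ contains a source.
\end{itemize}
The \emph{cost} of the plan is
\[
\sum_{e_u\in U} w_u\bigl(|j_u|+2\,[j_u=0]\bigr).
\]
The plan is \emph{autonomous} if $j_v=0$ and the component of $v$ also contains a source.

\begin{lemma}\label{lem:plan}
The minimum length of a covering strategy equals the minimum cost of a plan for $T$ with $z(T)=k$. Any such plan can be turned into a covering strategy whose length is the cost of the plan, in time linear in $n+k$ plus the number of moves of the strategy.
\end{lemma}

\begin{proof}
Given a covering strategy, let $z$ count the final positions and let $U$ be the set of traversed edges. The number of downward traversals of $e_u$ minus the number of upward traversals is $j_u$. Hence (a) holds, and an edge $e_u\in U$ is traversed at least $|j_u|$ times, and at least twice if $j_u=0$. Every vertex is reached from a source, so (b) holds. Thus $(z,U)$ is a plan whose cost is at most the length of the strategy.

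Conversely, take a plan with $z(T)=k$. Replace each $e_u\in U$ by $|j_u|$ parallel arcs, directed downward if $j_u>0$ and upward if $j_u<0$, or by two opposite arcs if $j_u=0$. At each vertex $u$, the in-degree minus the out-degree is $z(u)-r(u)$. Add a vertex $o$, with $r(u)$ arcs from $o$ to $u$ and $z(u)$ arcs from $u$ to $o$, for every $u$. All in-degrees now equal the out-degrees. The digraph is connected, by (b) and because $\rho$ is a source. It therefore has an Euler tour, which can be found in linear time. Removing $o$ from the tour leaves $k$ walks that cover $T$, of which $r(u)$ start at $u$. Their total length is the cost of the plan.
\end{proof}

\subsection{The Recurrences}

For $i\in\N$, let $F_v(i)$ be the minimum cost of a plan for $T_v$ with $z(T_v)=i$. It is finite, since we may take $U=E(T_v)$. By Lemma~\ref{lem:plan}, the value we seek is $F_\rho(k)$. Let $H_v$ be the minimum cost of an autonomous plan for $T_v$, and put
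\[
g_v=H_v-F_v(k_v)\in[0,\infty].
\]
For $v\ne\rho$, define
\begin{equation}\label{eq:G}
\delta_v=\min\{2w_v,g_v\},\qquad G_v(i)=F_v(i)+w_v|i-k_v|+\delta_v\,[i=k_v].
\end{equation}
In what follows, $c$ ranges over the children of $v$.

\begin{lemma}\label{lem:rec}
For every vertex $v$ and every $i\in\N$,
\begin{equation}\label{eq:F}
F_v(i)=\min\Bigl\{\sum_c G_c(i_c) : i_c\in\N,\ \sum_c i_c\le i\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
A plan for $T_v$ consists of the number $z(v)\ge 0$ and of one independent choice for each child $c$: either any plan for $T_c$ together with the edge $e_c$, or an autonomous plan for $T_c$ without $e_c$. Fix $i_c=z(T_c)$. If $i_c\ne k_c$, only the first option is available, and its least cost is $F_c(i_c)+w_c|i_c-k_c|$. If $i_c=k_c$, the least cost is $\min\{F_c(k_c)+2w_c,H_c\}$. In both cases it equals $G_c(i_c)$.
\end{proof}

The function $F_v$ need not be convex. For instance, let $T_v$ be a path $u_0,\dots,u_5=v$ with unit edges and a single robot, at $u_2$. Then $F_v(0)=7$, $F_v(1)=6$ and $F_v(2)=4$. A weaker property does hold.

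Let $f$ be a real function on $\N$ or on $\{0,\dots,N\}$, with \emph{increments} $d_i=f(i)-f(i-1)$. We call $f$ \emph{two-step convex} if $d_i\le d_{i+2}$ whenever both are defined. This says that $f(i+2)-f(i)$ is non-decreasing, that is,
\begin{equation}\label{eq:exchange}
f(a)+f(b)\ge f(a+2)+f(b-2)\qquad\text{whenever } b\ge a+2.
\end{equation}
It is enough to check \eqref{eq:exchange} for $b=a+3$. The \emph{convolution} of $f_1$ and $f_2$ is the function $i\mapsto\min\{f_1(i_1)+f_2(i_2): i_1+i_2=i\}$. An \emph{edge function} is a function on $\N$ of the form
\begin{equation}\label{eq:eta}
\eta(i)=w|i-\kappa|+\delta\,[i=\kappa],\qquad \kappa\in\N,\quad w>0,\quad 0\le\delta\le 2w.
\end{equation}

\begin{lemma}\label{lem:convex}
Every edge function is two-step convex and satisfies $|\eta(i)-\eta(i')|\le w|i-i'|$. Sums and convolutions of two-step convex functions are two-step convex. In particular, all the functions $F_v$ and $G_v$ are two-step convex.
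\end{lemma}

\begin{proof}
The increments of $\eta$ form a final segment of the sequence
\[
\dots,\ -w,\ -w,\ \delta-w,\ w-\delta,\ w,\ w,\ \dots
\]
All these terms lie in $[-w,w]$. Of two terms at distance two, either the first is $-w$ or the second is $w$. This proves the first claim. The claim about sums is clear.

Let $f$ be the convolution of two-step convex functions $f_1$ and $f_2$. Let $f(a)$ and $f(a+3)$ be attained at $(a_1,a_2)$ and $(b_1,b_2)$. Since $(b_1-a_1)+(b_2-a_2)=3$, we may assume that $b_1\ge a_1+2$. By \eqref{eq:exchange} for $f_1$,
\[
f(a)+f(a+3)\ge f_1(a_1+2)+f_2(a_2)+f_1(b_1-2)+f_2(b_2)\ge f(a+2)+f(a+1).
\]
Finally, $F_v$ is the convolution of the functions $G_c$ and the zero function on $\N$, and $G_v-F_v$ is an edge function. The last claim follows by induction.
\end{proof}

Next we show that $g_v$ depends only on the numbers $g_c$ and on five entries of each table $G_c$. A \emph{transfer} at $v$ is a non-zero integer vector with sum zero that has one entry $j_0\ge0$ and one entry $j_c\ge-k_c$ for each child $c$. Its \emph{order} is the sum of its positive entries, and its \emph{value} is $\sum_c\bigl(G_c(k_c+j_c)-G_c(k_c)\bigr)$. Let $\mu_v$ be the least value of a transfer of order at most two, and let
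\[
\beta_v=\min_c\,\max\{g_c,2w_c\}.
\]

\begin{lemma}\label{lem:g}
If $v$ is a source or $\mu_v<0$, then every plan that attains $F_v(k_v)$ is autonomous, and $g_v=0$. Otherwise $F_v(k_v)=\sum_cG_c(k_c)$ and $g_v=\min\{\mu_v,\beta_v\}$.
\end{lemma}

\begin{proof}
The claim is clear if $v$ is a source, so assume that it is not. Put $\Sigma=\sum_cG_c(k_c)$. In a plan with $z(T_v)=k_v$, the numbers $j_0=z(v)$ and $j_c$ form either a transfer or the zero vector. By the proof of Lemma~\ref{lem:rec}, the least cost of a plan with a given transfer is $\Sigma$ plus the value of the transfer. With the zero vector it is $\Sigma$.

Every plan with a transfer is autonomous. Indeed, some child has $j_c<0$. A vertex $u$ with $j_u<0$ is either a source or has a child $u'$ with $j_{u'}<0$. Descending in this way, we reach a source from $v$ along edges of $U$. If $\mu_v<0$, then $F_v(k_v)<\Sigma$. So every plan attaining $F_v(k_v)$ has a transfer, and the first claim follows.

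Suppose that $\mu_v\ge0$. We show by induction on the order that every transfer $j$ has value at least $\mu_v$. Let $j$ have order at least three. We define a transfer $j'$ of order two. If some entry of $j$ is at least $2$, give $j'$ the entry $2$ in one such position. Otherwise $j$ has two entries equal to $1$, and we copy them into $j'$. Choose the negative entries of $j'$ in the same way, and set the others to zero. Then $j-j'$ is a transfer of smaller order. In each position, either one of $j'$ and $j-j'$ is zero, or $j'$ is $\pm2$ and \eqref{eq:exchange} applies to the points $k_c$ and $k_c+j_c$. Hence the value of $j$ is at least the sum of the values of $j'$ and $j-j'$, which is at least $2\mu_v\ge\mu_v$.

It follows that $F_v(k_v)=\Sigma$, and that the cheapest plan with a transfer costs $\Sigma+\mu_v$. A plan with the zero vector is autonomous exactly when, for some child $c$, it uses $e_c$ and is autonomous on $T_c$. The least cost of this choice for $c$ is
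\[
H_c+2w_c=G_c(k_c)+\max\{g_c,2w_c\}.
\]
Therefore $H_v=\Sigma+\min\{\mu_v,\beta_v\}$.
\end{proof}

Given the differences $G_c(k_c+j)-G_c(k_c)$ for $\max\{-2,-k_c\}\le j\le2$, we can find $\mu_v$, and a transfer attaining it, in $O(1+\deg v)$ time. We scan the positions and keep a best partial vector for each of the nine possible pairs (sum of the positive entries, sum of the negative entries).

\subsection{Representing the Tables by Blocks}

A \emph{block} is a triple $(s,x,y)$ with \emph{size} $s\in\{1,2,\dots\}\cup\{\infty\}$, \emph{slope} $x\in\mathbb{R}$ and \emph{penalty} $y\ge0$, where $y=0$ unless $s$ is finite and even. The block can hold any number $t\in\N$ of units with $t\le s$, at cost
\[
xt+y\,[t\text{ is odd}].
\]
Thus a full block costs $xs$. A \emph{family} $\cB$ is a finite sequence of blocks $B_p=(s_p,x_p,y_p)$. It is \emph{sorted} if its slopes are non-decreasing, and it is a \emph{list} if they are increasing. Its \emph{size} is the sum of the sizes of its blocks.

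For $i\in\N$ not exceeding the size of $\cB$, let $\Phi_\cB(i)$ be the least cost of an allocation of $i$ units to the blocks. We say that $\cB$ \emph{represents} $f$ if $f-\Phi_\cB$ is constant. The union of two families represents the convolution of their functions. The increments of the cost of a single block have period two, so $\Phi_\cB$ is two-step convex by Lemma~\ref{lem:convex}. Put
\[
\pi_\cB(\lambda)=\min_p\,\bigl(y_p+|x_p-\lambda|\bigr),
\]
and call a block that attains this minimum a \emph{witness} at $\lambda$.

Let $\cB$ be sorted, and put $\sigma_q=s_1+\dots+s_q$. A block $B_q$ is \emph{critical} for $i$ if $\sigma_{q-1}\le i\le\sigma_q$. The \emph{greedy} allocation fills $B_1,\dots,B_{q-1}$ and puts the remaining $i-\sigma_{q-1}$ units into $B_q$.

\begin{lemma}\label{lem:eval}
Let $\cB$ be sorted, let $B_q$ be critical for $i$, and let $t=i-\sigma_{q-1}$. Then
\[
\Phi_\cB(i)=\sum_{p<q}s_px_p+tx_q+\pi_\cB(x_q)\,[t\text{ is odd}].
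\]
If $t$ is even, or if $B_q$ is a witness at $x_q$, the greedy allocation is optimal. Otherwise, let $B_p$ be any witness at $x_q$. An optimal allocation is obtained from the greedy one by moving one unit from $B_p$ to $B_q$ if $p<q$, and from $B_q$ to $B_p$ if $p>q$.
\end{lemma}

\begin{proof}
Let $(t_p^*)$ be the greedy allocation, and put $\Gamma=\sum_px_pt_p^*$. Take any allocation $(t_p)$ of $i$ units. We have $\sum_p(t_p-t_p^*)=0$, and $(x_p-x_q)(t_p-t_p^*)\ge0$ for every $p$. Its cost is therefore
\[
\Gamma+\sum_p\bigl(|x_p-x_q|\,|t_p-t_p^*|+y_p\,[t_p\text{ is odd}]\bigr)\ \ge\ \Gamma.
\]
If $t$ is even, the greedy allocation costs $\Gamma$ and we are done.

Let $t$ be odd. If $t_q$ is odd, the $q$-th term of the sum is $y_q$. Otherwise $t_p-t_p^*$ is odd for some $p\ne q$. Since $t_p^*$ is even or $y_p=0$, the $p$-th term is then at least $|x_p-x_q|+y_p$. In both cases the cost is at least $\Gamma+\pi_\cB(x_q)$. If $B_q$ is a witness, the greedy allocation attains this bound. If not, then $y_q>0$, so $s_q$ is even and $0<t<s_q$. The stated move is then possible, it makes the load of $B_q$ even, and it attains the bound.
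\end{proof}

\begin{lemma}\label{lem:ops}
None of the following operations changes $\Phi_\cB$.
\begin{itemize}
\item[(a)] \emph{Fusing} two blocks $(s,x,y)$ and $(s',x,y')$ into $(s+s',x,\min\{y,y'\})$.
\item[(b)] \emph{Cutting} a block $(s,x,y)$ into $(s',x,y)$ and $(s-s',x,y)$, where $s'$ is even and $0<s'<s$.
\item[(c)] \emph{Tightening} a block $(s,x,y)$, that is, replacing $y$ by $\pi_\cB(x)$.
\item[(d)] Deleting all other blocks of non-negative slope, if $\cB$ contains the block $Z=(\infty,0,0)$.
\end{itemize}
Moreover, once $B_q$ has been tightened,
\begin{equation}\label{eq:shield}
y_q+|x_q-\lambda|\le y_p+|x_p-\lambda|\qquad\text{whenever $x_q$ lies weakly between $x_p$ and $\lambda$}.
\end{equation}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:eval} applied to the two blocks; note that both sizes are even if $\min\{y,y'\}>0$. Part (b) reverses a case of (a). Tightening $B_q$ does not increase $y_q$, and the new penalty equals $y_p+|x_p-x_q|$ for some block $B_p$ of the old family. By the triangle inequality $\pi_\cB$ does not change, so (c) follows from Lemma~\ref{lem:eval}. For (d), moving all the units of a deleted block into $Z$ does not increase the cost. Finally, after tightening we have $y_q\le y_p+|x_p-x_q|$ for every $p$, which gives \eqref{eq:shield}.
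\end{proof}

\begin{lemma}\label{lem:decomp}
Let $f$ be two-step convex on $\{0,\dots,N\}$, where $N\ge1$. In $O(N)$ time we can compute a sorted family that represents $f$, has blocks of size one or two, and satisfies $s_qx_q=f(\sigma_q)-f(\sigma_{q-1})$ for all $q$.
\end{lemma}

\begin{proof}
Let $d_1,\dots,d_N$ be the increments of $f$, and call $i<N$ a \emph{descent} if $d_i>d_{i+1}$. Since $d_i\le d_{i+2}$, no two descents are consecutive. Going from left to right, turn the pair of indices $i,i+1$ of each descent into the block
\[
\Bigl(2,\ \frac{d_i+d_{i+1}}2,\ \frac{d_i-d_{i+1}}2\Bigr),
\]
and turn every remaining index $i$ into the block $(1,d_i,0)$. In each block, $x+y$ is the first of its increments and $x-y$ is the last.

The first indices of two consecutive blocks are either $i$ and $i+2$, or $i$ and $i+1$ where $i$ is not a descent. The same is true of their last indices. Hence both $x+y$ and $x-y$ are non-decreasing along the family. So the family is sorted, and $|y_p-y_q|\le|x_p-x_q|$ for all $p,q$. Every block is thus a witness at its own slope. By Lemma~\ref{lem:eval} the greedy allocation of $i$ units is optimal, and its cost is $d_1+\dots+d_i=f(i)-f(0)$.
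\end{proof}

We now describe how to add an edge function $\eta$ as in \eqref{eq:eta}. Let $\cB$ be a sorted family of size at least $\kappa+2$. The \emph{edge operation} has three steps.

\begin{enumerate}
\item[E1.] By at most two cuts, split $\cB$ into consecutive families $\cL,\cC,\cR$ such that the size $a$ of $\cL$ and the total size $b$ of $\cL$ and $\cC$ satisfy
\[
(\kappa-3)^+\le a\le(\kappa-2)^+,\qquad \kappa+2\le b\le\kappa+3.
\]
This is possible because, of any two consecutive positions, at least one is a boundary of a block or lies at an even distance from the start of its block. The families $\cL$ and $\cR$ may be empty.
\item[E2.] Let $f(t)=\Phi_\cB(a+t)+\eta(a+t)$ for $0\le t\le b-a$. This function is two-step convex. Replace $\cC$ by the family $\cC'$ that Lemma~\ref{lem:decomp} gives for $f$.
\item[E3.] Subtract $w$ from the slopes in $\cL$, and add $w$ to the slopes in $\cR$.
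\end{enumerate}

Note that $b-a\le6$. By Lemma~\ref{lem:eval}, step E2 takes constant time once $\pi_\cB$ is known at the slopes of $\cC$.

\begin{lemma}\label{lem:edge}
The edge operation produces a sorted family, of the same size as $\cB$, that represents $\Phi_\cB+\eta$. If the slopes of $\cB$ lie in $[\alpha,\alpha']$, then the new slopes lie in $[\alpha-w,\alpha'+w]$.
\end{lemma}

\begin{proof}
Tightening the blocks of $\cC$ changes neither $\Phi_\cB$ nor the output, so assume that they have been tightened. Write $L$, $C$ and $R$ for $\Phi_\cL$, $\Phi_\cC$ and $\Phi_\cR$. If $a\le i\le b$, some block of $\cC$ is critical for $i$, and it is a witness at its own slope. The greedy allocation is then optimal, and hence
\begin{equation}\label{eq:middle}
\Phi_\cB(i)=L(a)+C(i-a)\qquad(a\le i\le b).
\end{equation}
Consequently, the new family represents the function
\[
\Psi(i)=\min_{t_1+t_2+t_3=i}\Bigl\{\bigl(L(t_1)+C(t_2)+R(t_3)\bigr)+\bigl(w(a-t_1)+\eta(a+t_2)+wt_3\bigr)\Bigr\}.
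\]
The first group of terms is at least $\Phi_\cB(i)$. Since $|i-(a+t_2)|\le(a-t_1)+t_3$, the second group is at least $\eta(i)$, by Lemma~\ref{lem:convex}. To prove that $\Psi=\Phi_\cB+\eta$, we find an optimal allocation in $\cB$ for which the second group equals $\eta(i)$. There are three cases.

\begin{itemize}
\item $a\le i\le b$. Take the greedy allocation. It has $t_1=a$ and $t_3=0$.

\item $i>b$. A critical block lies in $\cR$. By \eqref{eq:shield}, a witness at its slope can be chosen in $\cR$ or equal to the last block of $\cC$. Lemma~\ref{lem:eval} then gives an optimal allocation with $t_1=a$ and $a+t_2\ge b-1\ge\kappa+1$. To the right of $\kappa$ the function $\eta$ is linear with slope $w$, so $\eta(a+t_2)+wt_3=\eta(i)$.

\item $i<a$. Now $a\le\kappa-2$, and a critical block lies in $\cL$. By \eqref{eq:shield}, a witness can be chosen in $\cL$ or equal to the first block of $\cC$. We obtain an optimal allocation with $t_3=0$ and $a+t_2\le a+1\le\kappa-1$. To the left of $\kappa$ the function $\eta$ is linear with slope $-w$, so $w(a-t_1)+\eta(a+t_2)=\eta(i)$.
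\end{itemize}

It remains to examine the slopes. Let $x$ and $x'$ be the least and the greatest slope in $\cC$. Penalties are non-negative and full blocks pay none, so for $0\le s\le b-a$ we have
\[
C(s)\ge sx\qquad\text{and}\qquad C(b-a)-C(b-a-s)\le sx'.
\]
The increments of $\eta$ lie in $[-w,w]$. By \eqref{eq:middle} and Lemma~\ref{lem:decomp}, the first slope of $\cC'$ is therefore at least $x-w$, and the last is at most $x'+w$. After step E3, the slopes of $\cL$ are at most $x-w$ and those of $\cR$ are at least $x'+w$. So the new family is sorted, and its slopes lie in the stated range.
\end{proof}

\subsection{The Algorithm}\label{sec:alg}

The algorithm makes two passes over $T$. The \emph{upward pass} computes lists $\cF_v$ and $\cG_v$ that represent $F_v$ and $G_v$. It processes $v$ after its children, as follows.

\begin{enumerate}
\item[U1.] Compute $g_v$ by Lemma~\ref{lem:g}. Record a transfer attaining $\mu_v$ and a child attaining $\beta_v$, if they exist.
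\item[U2.] Merge the lists $\cG_c$, fusing blocks of equal slope. Delete the blocks of non-negative slope and append $Z=(\infty,0,0)$. The result is $\cF_v$.
\item[U3.] If $v\ne\rho$, apply the edge operation to $\cF_v$ with $(\kappa,w,\delta)=(k_v,w_v,\delta_v)$, and fuse blocks of equal slope. The result is $\cG_v$. Record the differences $G_v(k_v+j)-G_v(k_v)$ for $\max\{-2,-k_v\}\le j\le2$; they can be read from the function $f$ of step E2.
\end{enumerate}

Let $\cA_v$ be the union of the lists $\cG_c$ and the block $Z$, without any fusing or deletion. It represents $F_v$ by \eqref{eq:F}. The correctness of the pass thus follows by induction from Lemmas~\ref{lem:g}, \ref{lem:ops} and~\ref{lem:edge}. All the lists $\cF_v$ and $\cG_v$ are kept.

The \emph{downward pass} builds a plan. Each vertex $v$ receives one request. An \emph{ordinary request} $i$ asks for a plan attaining $F_v(i)$, and an \emph{autonomous request} asks for an autonomous plan attaining $H_v$. The root receives the ordinary request $k$. At $v$ we first choose $z(v)$ and the numbers $i_c=z(T_c)$.

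\begin{itemize}
\item \emph{Ordinary request $i$.} Find the block of $\cF_v$ with $\sigma_{q-1}\le i<\sigma_q$, and let $\lambda$ be its slope. If slopes are counted with multiplicity equal to their sizes, $\lambda$ is the $(i+1)$-st smallest slope in $\cF_v$, and hence also in $\cA_v$. We \emph{probe} each list $\cG_c$ at $\lambda$. This means finding the total size of its blocks of slope less than $\lambda$, its block of slope $\lambda$ if there is one, the value $\pi_{\cG_c}(\lambda)$, and whether the slope of a witness is below, equal to or above $\lambda$.

With this information we apply Lemma~\ref{lem:eval} to $\cA_v$ in $O(1+\deg v)$ time. We fill the blocks of slope less than $\lambda$, continue with those of slope $\lambda$ in any order, and move one unit to or from a witness if necessary. Let $i_c$ be the number of units given to $\cG_c$, and let $z(v)$ be the number given to $Z$. These numbers attain the minimum in \eqref{eq:F}.

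\item \emph{Autonomous request.} If $v$ is a source or $\mu_v<0$, treat it as the ordinary request $k_v$. Otherwise, if $\mu_v\le\beta_v$, use the recorded transfer: $z(v)=j_0$ and $i_c=k_c+j_c$. If $\beta_v<\mu_v$, set $z(v)=0$ and $i_c=k_c$ for all $c$, and \emph{mark} the recorded child.
\end{itemize}

We then pass requests to the children. If $c$ is marked, we put $e_c$ in $U$ and send $c$ an autonomous request. If $c$ is unmarked, $i_c=k_c$ and $g_c<2w_c$, we leave $e_c$ out of $U$ and send $c$ an autonomous request. In all other cases we put $e_c$ in $U$ and send $c$ the ordinary request $i_c$.

An autonomous request is sent to $c$ only if $g_c$ is finite. The choices above are the optimal ones identified in the proofs of Lemmas~\ref{lem:rec} and~\ref{lem:g}. By induction on the height, every request is satisfied. The pass therefore returns a plan for $T$ with $z(T)=k$ and cost $F_\rho(k)$, which we call an \emph{optimal plan}.

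\subsection{Linear Time for Unit Lengths}\label{sec:linear}

Suppose now that all edges have length one. One robot can tour the whole tree, so $F_\rho(k)\le2(n-1)$. Let $h_v$ be the height of $T_v$. Let $m_v$ be the total size of the blocks of $\cF_v$ with negative slope. It is finite, because the only infinite block of each $\cG_c$ has slope $1$. The edge operation at $v$ acts near position $k_v$, and part (b) of the next lemma shows that, on average, only a few blocks lie beyond that position.

\begin{lemma}\label{lem:amort}
For unit edge lengths, the following hold.
\begin{itemize}
\item[(a)] All slopes are multiples of $\frac12$. Those of $\cF_v$ lie in $[-h_v,0]$, and those of $\cG_v$ lie in $[-h_v-1,1]$.
\item[(b)] $\displaystyle\sum_{v\ne\rho}(m_v-k_v)^+\le4(n-1)$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $G_v$ has integer values, and each slope created in step E2 is one of its increments or the mean of two. Part (a) now follows by induction from Lemma~\ref{lem:edge}.

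For (b), write $F_v^*$ and $G_v^*$ for the minima of $F_v$ and $G_v$ over $\N$. The minimum of $\Phi_{\cF_v}$ is attained by filling exactly the blocks of negative slope. An allocation of $i$ units leaves at least $(m_v-i)^+$ places in these blocks empty, and their slopes are at most $-\frac12$. Thus $F_v(i)\ge F_v^*+\frac12(m_v-i)^+$. For $v\ne\rho$ and every $i$, it follows that
\[
G_v(i)\ \ge\ F_v^*+\tfrac12(m_v-i)^++|i-k_v|\ \ge\ F_v^*+\tfrac12(m_v-k_v)^+.
\]
By \eqref{eq:F},
\[
F_v^*=\sum_cG_c^*\ \ge\ \sum_c\Bigl(F_c^*+\tfrac12(m_c-k_c)^+\Bigr).
\]
Applying this from the root down to the leaves gives
\[
\tfrac12\sum_{v\ne\rho}(m_v-k_v)^+\le F_\rho^*\le F_\rho(k)\le2(n-1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be a tree with $n$ vertices and unit edge lengths, and let the number of robots starting at each vertex be given, with $k\ge1$ robots in total. The minimum length of a covering strategy, and an optimal plan, can be computed in $O(n)$ time. A covering strategy of minimum length can be computed in $O(n+k)$ time.
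\end{theorem}

\begin{proof}
We store each list as a stack, with the largest slope on top. Slopes are stored relative to an offset that belongs to the stack, so all of them can be shifted in constant time. Each entry also stores the total size of the blocks below it, and the minimum of $y-x$ over itself and the blocks below it, again relative to the offset. For every $\lambda$ that is at least the slope of the entry, the latter gives the minimum of $y+|x-\lambda|$ over these blocks. Pushing and popping take constant time. The stacks are singly linked and entries are never overwritten. Hence every version of a stack remains available through a pointer to its top and its offset.

For each internal vertex, call one child of maximum height \emph{heavy} and the others \emph{light}. The path that starts at a light child $c$ and follows heavy children has $h_c+1$ vertices, and these paths are disjoint. Therefore
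\begin{equation}\label{eq:light}
\sum_{c\text{ light}}(h_c+1)\le n.
\end{equation}
We bound the time of each part of the algorithm.

\begin{itemize}
\item \emph{Step U1.} It takes $O(1+\deg v)$ time at $v$, and $O(n)$ in total.

\item \emph{Step U2.} Start with the stack of the heavy child, or with an empty stack if $v$ is a leaf. For each light child $c$ in turn, pop the blocks of slope at least $-h_c-1$, merge them with $\cG_c$ while fusing equal slopes, and push the result. The slopes in a list are distinct, so by Lemma~\ref{lem:amort}(a) each of the two merged sequences has at most $2h_c+5$ blocks. At the end, pop the at most three blocks of non-negative slope and push $Z$. By \eqref{eq:light}, the total time is $O(n)$.

\item \emph{Step U3.} Pop blocks until the size of the stack is at most $(k_v-3)^+$. At most $(m_v-k_v)^++4$ blocks are popped, and all the remaining ones belong to $\cL$. The cuts are made in the popped blocks. Each of the at most six required values of $\pi_{\cF_v}$ is found from the popped blocks and from the minimum stored at the top of the remaining stack. Decrease the offset by one. Then push the rest of the new family in order, fusing a block with the top one whenever their slopes agree. By Lemma~\ref{lem:amort}(b), the total time is $O(n)$.

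\item \emph{The downward pass.} Apart from $O(1+\deg v)$ time at each vertex, we only have to find $\lambda$ and make the probes for the requests treated as ordinary. Let $i$ be such a request at $v$. We find $\lambda$ by scanning $\cF_v$ from the top, which visits at most $1+(m_v-i)^+$ blocks. We probe $\cG_c$ by scanning it from the top until the first block of slope less than $\lambda$; the data stored there account for the rest of the list. For a light child this takes $O(h_c+1)$ time. The list of the heavy child has at most three blocks of non-negative slope, and each of its slopes in $[\lambda,0)$ was already met in the scan of $\cF_v$.

By \eqref{eq:light}, it remains to bound the scans of the lists $\cF_v$. The list $\cF_\rho$ has $O(n)$ blocks. For $v\ne\rho$ we have $i=k_v+j_v$ in the plan being built, so
\[
(m_v-i)^+\le(m_v-k_v)^++|j_v|.
\]
The sum of the numbers $|j_v|$ is at most the cost of this plan, which is at most $2(n-1)$. By Lemma~\ref{lem:amort}(b), the total time is $O(n)$.
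\end{itemize}

We thus obtain an optimal plan, and its cost, in $O(n)$ time. The strategy of Lemma~\ref{lem:plan} has at most $2(n-1)$ moves, so it is built in $O(n+k)$ time.
\end{proof}

The algorithms of~\cite{aldana} also tabulate the optimum for every team size, and ours can do so as well. The function $F_\rho$ does not depend on the number $r(\rho)\ge1$. The list $\cF_\rho$ and the value $F_\rho(k)$ determine it. Two sweeps of the list give $\pi_{\cF_\rho}$ at all its slopes, and Lemma~\ref{lem:eval} then gives $k$ consecutive values of $F_\rho$ in $O(n+k)$ time. For unit lengths, the optima for $1,\dots,k$ robots at one source therefore take $O(n+k)$ time. For two sources, the optima for all pairs of team sizes in $\{1,\dots,k\}^2$ take $O(kn+k^2)$ time.

\section{Weighted Minimum Length Covering Problem (WMLCP)}

Lemma~\ref{lem:amort} is specific to unit lengths, so we now store the lists in balanced search trees. We use the following result of Blelloch, Ferizovic and Sun~\cite{blelloch}; the bound for unions goes back to Brown and Tarjan~\cite{brown}. An AVL tree can be split at a key, and two AVL trees whose key ranges do not overlap can be joined, in time logarithmic in the number of keys. The union of AVL trees with $m$ and $m'$ keys, where $1\le m\le m'$, can be computed in $O(m\log(1+m'/m))$ time, and common keys are detected in the process. These algorithms access the trees only by opening a node into its key and its two subtrees, and by making a new node from a key and two subtrees.

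\begin{theorem}\label{thm:weighted}
Let $T$ be a tree with $n$ vertices and positive real edge lengths, and let the number of robots starting at each vertex be given, with $k\ge1$ robots in total. The minimum length of a covering strategy, and an optimal plan, can be computed with
\[
O\bigl(n\log(2+\min\{n,k\})\bigr)
\]
operations. The walks of an optimal strategy can then be listed in time linear in $n+k$ plus their number of moves.
\end{theorem}

\begin{proof}
Put $K=k+2$. To \emph{truncate} a list of size at least $K$, tighten the first block $B_q$ with $\sigma_q\ge K$ and delete all later blocks. The result has size at least $K$ and has at most $K$ blocks. By \eqref{eq:shield} and Lemma~\ref{lem:eval}, the function of the list does not change on $\{0,\dots,K\}$. Its $K$ smallest slopes, counted with multiplicity, do not change either.

We run the algorithm of Section~\ref{sec:alg}, merging the lists two at a time in step U2. We truncate after every merge and at the end of steps U2 and U3. The values of \eqref{eq:G} and \eqref{eq:F} on $\{0,\dots,K\}$ depend only on values in that range. The edge operation remains applicable, since $K\ge k_v+2$. By induction, $\cF_v$ and $\cG_v$ represent $F_v$ and $G_v$ on $\{0,\dots,K\}$, and the numbers $g_v$ are correct. In the downward pass every ordinary request has $i\le k$. So $\lambda$ is still the $(i+1)$-st smallest slope of $\cA_v$, and this pass remains correct as well.

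We store each list in an AVL tree keyed by slope. Each node holds the total size of the blocks in its subtree, the minima of $y-x$ and of $y+x$ over these blocks, and a pending shift of all their slopes. When a node is opened, its shift is passed to fresh copies of its children. When a node is made, its data are computed from its children. Both take constant time, so the bounds quoted above still hold, and old versions of the lists are preserved. Blocks of equal slope are fused when a union detects them.

Put $M=2+\min\{n,k\}$. Steps U2 and U3 add at most eight blocks per vertex: one for $Z$, two for the cuts and five in step E2. A list built from a group of $a$ vertices thus has at most $8a$ blocks. Together with truncation, this shows that every list has $O(M)$ blocks. Locating a position, evaluating $\pi$ and making a probe each follow one search path. An edge operation, a truncation or the final part of step U2 uses a constant number of searches, splits, joins and shifts. Hence everything except the merges takes $O(n\log M)$ time.

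Consider a merge of two lists built from disjoint groups of $a$ and $b$ vertices, with $a\le b$. Its cost is $O(M)$, and it is also $O(a\log M)$. Since $(1+m'/m)^m\le\binom{m+m'}{m}$, its cost is also $O\bigl(\log\binom{8a+8b}{8a}\bigr)$. We distinguish three cases.

\begin{itemize}
\item $a+b\le M$. By induction, the product of the numbers $\binom{8a+8b}{8a}$ over all the merges that build a group of $N$ vertices is at most $(8N)!$. If $N\le M$, these merges cost $O(N\log M)$. The maximal groups with at most $M$ vertices are disjoint, so the total is $O(n\log M)$.

\item $a\le M<a+b$. Charge $O(\log M)$ to each vertex of the smaller group. From then on its group has more than $M$ vertices, so it is never charged again. The total is $O(n\log M)$.

\item $a>M$. The inclusion-minimal groups with more than $M$ vertices are disjoint, so there are at most $n/M$ of them. Each merge of this kind unites two groups that both contain one of them. Hence there are at most $n/M$ such merges, and their total cost is $O(n)$.
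\end{itemize}

This proves the bound. The last statement follows from Lemma~\ref{lem:plan}.
\end{proof}

\section{Conclusions}

We have shown that the MLCP can be solved in linear time, however the robots are distributed over the tree. In particular, unless $\mathrm{P}=\mathrm{NP}$, the problem is not NP-hard when the number of sources is part of the input, which answers the question of~\cite{aldana}. With arbitrary positive edge lengths, an optimal plan is found in $O(n\log(2+\min\{n,k\}))$ time.

We do not know whether the logarithmic factor in the weighted case is necessary. It would also be interesting to know whether two-step convexity leads to similar bounds on graphs close to trees, such as cacti.

\end{document}
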